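# The Optimal Asymptotic Approximation Ratio for DR-Submodular Cover on the Integer Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well DR-submodular cover can be approximated when solutions use many copies of the elements. Soma and Yoshida obtained the ratio $\rho(1+\ln(d/\beta))$, up to a factor $1+\epsilon$. Here $\rho$ is the curvature of the subadditive cost, and $d$ and $\beta$ bound the positive increments of the covering function from above and below. We work with a bound $D$ on the ratio of increments that ignores the last positive increment on each coordinate line; $D=d/\beta$ is always valid. Our polynomial-time algorithm finds an exactly feasible solution with ratio $(1+\epsilon)\rho\frac{D\ln D}{D-1}$, plus the cost of $\mathrm{poly}(D/\epsilon)$ copies of each element. Conversely, achieving $(1-\epsilon)\rho\frac{D\ln D}{D-1}$ with such an additive term takes exponentially many value queries, for every $D>1$ and $\rho\ge1$. The algorithm rests on a structural theorem: up to the same additive term, the feasible region is convex within a factor arbitrarily close to $\frac{D\ln D}{D-1}$.

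## 1 Introduction

Let $S$ be a set of $n$ elements. A function $f:\mathbb Z_+^S\to\mathbb R_+$ is *DR-submodular* if every increment $f(x+\chi_s)-f(x)$ is nonincreasing in $x$, where $\chi_s$ is the unit vector of $s$. Such functions describe the benefit of allocating amounts of a resource, such as energy to sensors or money to advertising channels. Soma and Yoshida [14] introduced the *DR-submodular cover problem*

$$\text{minimize } c(x)\quad\text{subject to } f(x)\ge\alpha,\quad \mathbf 0\le x\le r\mathbf 1. \tag{1}$$

Here $f$ is monotone and DR-submodular, and $c$ is subadditive. The bound $r$ is written in binary, because the amounts are meant to be large.

Let $d=\max_s f(\chi_s)$, and let $\beta$ be the smallest positive increment of $f$. Put $\ell(x)=\sum_s c(\chi_s)x(s)$. The *curvature* $\rho$ is the minimum of $\ell(x^*)/c(x^*)$ over optimal solutions $x^*$. The algorithm of [14] finds a nearly feasible solution of cost at most $(1+3\epsilon)\rho(1+\ln(d/\beta))\,\mathrm{OPT}$.

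The evidence given in [14] that this is nearly optimal comes from set cover, where $r=1$ and $\rho=1$. It leaves open what happens for large amounts, the case for which the model was made. Large amounts can change the answer completely: linear covering constraints are then handled almost exactly by rounding up a linear program. We therefore ask for the *asymptotic* ratio of (1), in which an algorithm may also pay for a number of copies of each element that is independent of $n$ and $r$.

### 1.1 Our Contribution

We answer this question in terms of the *spread* $D$ of an instance (Definition 2.2). It is defined like $d/\beta$, except that the last, possibly partial, increment on each coordinate line is ignored. Let

$$\gamma(D)=\frac{D\ln D}{D-1},\qquad \gamma(1)=1.$$

**The optimal asymptotic ratio in the value oracle model is $\rho\,\gamma(D)$.**

**Approximation Guarantee:** Given a bound $D>1$ on the spread, our algorithm returns $x$ with $f(x)\ge\alpha$ and

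$$c(x)\le(1+\epsilon)\rho\,\gamma(D)\,\mathrm{OPT}+O(D^{14}/\epsilon^4)\,\ell(\mathbf 1).$$

We have $\gamma(D)<1+\ln D$ for all $D>1$, and the difference tends to $1$ as $D\to\infty$. At $D=2$ the two values are $1.39$ and $1.69$. The guarantee is an improvement only when the additive term is small relative to $\mathrm{OPT}$. In particular, it gives nothing for $r=1$.

**Lower Bound:** For every $D>1$ and $\rho\ge1$, any smaller asymptotic ratio requires $2^{\Omega(n)}$ queries. Thus the curvature and the logarithm must be multiplied, even for DR-submodular costs. For the original parameter $d/\beta>2$, our bounds place the optimal asymptotic ratio in an interval of length at most $\rho\ln2$.

**Convexity:** The upper bound comes from an approximate separation oracle for the feasible region, and this oracle never looks at the cost. It therefore handles any number of covering constraints of spread at most $D$ without further loss. It also removes $\rho$ when the cost is a monotone norm with computable subgradients.

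### 1.2 Related Work

The ratio $1+\ln(d/\beta)$ goes back to Wolsey's analysis of the greedy algorithm for set functions [17]. Ene and Nguyen [4] reduce DR-submodular problems to set problems on $O(n\log r)$ elements. Iyer and Bilmes [10] give bounds depending on $n$ for submodular costs.

For set cover with sets of size at most $d$, the harmonic bound has been improved by a constant for unit costs [6] and by $\Omega(\log^2 d/d)$ for general costs [8]. Trevisan [18] proved hardness within $\ln d-O(\ln\ln d)$. Better ratios for large demands are known for linear constraints [2]. We know of no earlier determination of the asymptotic ratio of (1).

The function $\gamma$ has a precedent. The greedy curve $(1-e^{-\kappa\tau})/\kappa$ of Conforti and Cornuéjols [3], for total curvature $\kappa<1$, reaches $1$ at $\tau=\gamma(1/(1-\kappa))$. That analysis and its improvement in [15] need increments that never vanish. We allow increments to drop to zero, so the total curvature may be $1$. Our main new step, Claim 5.2, extracts a gain from these drops.

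Weighted averages of increments along a ray come from non-oblivious local search [5, 19]. The round-or-cut use of the ellipsoid method follows [1]. Our hard instances adapt the hidden-set constructions of [11, 12] for $f$, and of [13, 16] for $c$.

### 1.3 Organization of This Paper

Section 2 fixes notation. Section 3 presents the algorithm and states the theorems. Section 4 proves the lower bound, Section 5 proves the separation theorem, and Section 6 lists open questions. Two calculations are deferred to the appendices.

## 2 Preliminaries

Write $f(z\mid x)=f(x+z)-f(x)$ and $a_+=\max\{a,0\}$. Let $\mu(x)$ be the vector with entries $\mu_s(x)=f(\chi_s\mid x)$. An element $s$ is *saturated* at $x$ if $\mu_s(x)=0$. For $F\subseteq S$, let $\chi_F=\sum_{s\in F}\chi_s$ and $x(F)=\sum_{s\in F}x(s)$. Running times count oracle calls and operations on real numbers, including floors, exponentials and logarithms.

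**Lemma 2.1.** *Let $f$ be monotone and DR-submodular, and let $z\in\mathbb Z_+^S$.*

1. *$f(z\mid x)$ is nonincreasing in $x$ and at most $\mu(x)\cdot z$. In particular, $j\mapsto f(x+jz)$ is concave.*
2. *If $z$ is supported on elements saturated at $x$, then $f(y+z)=f(y)$ for all $y\ge x$.*
3. *The function $\min\{f(x\wedge r\mathbf 1),\alpha\}$ is monotone and DR-submodular.*

*Proof.* For 1 and 2, add $z$ one unit at a time. For 3, capping at $r$ keeps the increments nonincreasing. The increments of $\min\{f,\alpha\}$ are $\min\{\mu_s(x),(\alpha-f(x))_+\}$, which are also nonincreasing. ∎

We assume $f(\mathbf 0)<\alpha\le f(r\mathbf 1)$ and $c(\chi_s)>0$ for all $s$. From now on, $f$ is replaced by the function in part 3. Put

$$G(x)=\alpha-f(x)\ge0,\qquad P=\{x\in\mathbb Z_+^S:G(x)=0\}.$$

If $x\in P$, then $x\wedge r\mathbf 1$ is feasible for (1).

**Definition 2.2.** *The instance has spread at most $D$ if there is $\beta_0>0$ such that, for all $s$ and $x$,*

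$$\mu_s(\mathbf 0)\le D\beta_0,\qquad\text{and}\qquad \mu_s(x+\chi_s)>0\ \Rightarrow\ \mu_s(x)\ge\beta_0 .$$

An increment that is followed by a positive one is unaffected by the replacement of $f$. Hence the spread is at most $d/\beta$, whether $d$ and $\beta$ are computed before or after the replacement. By contrast, truncating at $\alpha$ can make $\beta$ itself arbitrarily small.

## 3 Algorithm for the DR-submodular Cover

Fix $D>1$ and $0<\epsilon<1$. Define

$$t=\gamma(D),\qquad \eta=\epsilon/20,\qquad \omega(\tau)=\gamma'(D^{1-\tau/t})\quad(0\le\tau\le t),$$

$$m=\lceil 2t/\eta\rceil,\qquad \zeta=\frac{\eta}{3D^5},\qquad M=\Big\lceil\frac{8D^3(m+1)}{\zeta^2}\Big\rceil,\qquad K=mM .$$

Algorithm 1 receives a fractional vector $v$ and tests whether $tv$, rounded up, is feasible. If it is not, the algorithm fills every saturated coordinate to its capacity. It then walks from that point in direction $v$ and averages the increments it sees.

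---

**Algorithm 1** Round or Cut

**Input:** $v\in\mathbb R^S$ with $v\ge K\mathbf 1$.

1. $y\leftarrow\lfloor tv\rfloor+\mathbf 1$. **If** $y\in P$, **return** the solution $y\wedge r\mathbf 1$.
2. $F\leftarrow\{s:\mu_s(y)=0\}$ and $y_F\leftarrow r\chi_F$.
3. **If** $G(y_F)>\mu(y_F)\cdot v$, **return** the cut $w=\mu(y_F)$.
4. Let $J=\lceil t/\eta\rceil$, $\tau_j=jt/J$ and $y(\tau)=y_F+\lfloor\tau v\rfloor+\mathbf 1$.
5. **Return** the cut $w=\sum_{j=0}^{J-1}\big(\int_{\tau_j}^{\tau_{j+1}}\omega\big)\,\mu(y(\tau_j))$.

---

**Theorem 3.1.** *Suppose the spread is at most $D$. If Algorithm 1 returns a cut $w$, then $w\ge\mathbf 0$, $w\ne\mathbf 0$, and*

$$(1+\epsilon)\,w\cdot(x+K\mathbf 1)\ \ge\ w\cdot v\qquad\text{for all }x\in P .$$

This is proved in Section 5. Our two main results are the following.

**Theorem 3.2.** *Given an instance of spread at most $D$, together with $D$ and $\epsilon$, a deterministic algorithm finds a feasible solution $x$ of (1) with*

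$$c(x)\le(1+\epsilon)\rho\,\gamma(D)\,\mathrm{OPT}+4tK\,\ell(\mathbf 1).$$

*Here $4tK=O(D^{14}/\epsilon^4)$. The running time is polynomial in $n$, $\log r$, $\log D$ and $1/\epsilon$.*

**Theorem 3.3.** *Fix $D>1$, $\rho\ge1$ and $0<\epsilon<1$. There is $\delta>0$ such that the following holds for all large $n$ and all $A\ge0$. Consider instances with $n$ elements, $r=O(A+1)$, spread at most $D$, and a monotone DR-submodular cost of curvature at most $\rho$. Suppose a randomized algorithm finds on each of them, with probability at least $1/2$, a vector $\mathbf 0\le x\le r\mathbf 1$ with*

$$f(x)\ge(1-\delta)\alpha,\qquad c(x)\le(1-\epsilon)\rho\,\gamma(D)\,\mathrm{OPT}+A\,\ell(\mathbf 1).$$

*Then it makes $2^{\Omega(n)}$ value queries in the worst case.*

*Proof of Theorem 3.2.* Let $x^*$ be optimal with $\ell(x^*)=\rho\,\mathrm{OPT}$, and consider the unit cube

$$Q=(1+\epsilon)(x^*+K\mathbf 1)+[0,1]^S .$$

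Run the central-cut ellipsoid method from the ball of radius $\sqrt n(2r+2K+1)$ about the origin, which contains $Q$. At a center $v$, choose a halfspace as follows.

- If $v(s)<K$ for some $s$, keep $\{q:q(s)\ge v(s)\}$.
- Otherwise run Algorithm 1. If it returns a cut $w$, keep $\{q:w\cdot q\ge w\cdot v\}$.
- If it returns a solution, record it and keep $\{q:\ell(q)\le\ell(v)\}$.

Each step multiplies the volume by at most $e^{-1/(2n+2)}$ [7]. After $O(n^2\log(n(r+K)))$ steps the volume is below $1$, so some halfspace has excluded a point $q\in Q$. Halfspaces of the first two kinds contain $Q$, the second kind by Theorem 3.1. Hence a solution $x$ was recorded at a center $v$ with $\ell(v)<\ell(q)$. By subadditivity,

$$c(x)\le\ell(x)\le t\,\ell(v)+\ell(\mathbf 1)\le(1+\epsilon)t\,\ell(x^*)+4tK\,\ell(\mathbf 1).$$

Return the cheapest recorded solution. Each step uses $O(nt/\epsilon)$ queries. ∎

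### 3.1 Discussion

**Approximate Convexity.** Let $u$ be in the convex hull of $P$, and put $v=(1+\epsilon)(u+K\mathbf 1)+\mathbf 1$. A cut for $v$ would give $w\cdot(v-\mathbf 1)\ge w\cdot v$, which is impossible. So *every integer vector above $(1+\epsilon)\gamma(D)u+4tK\mathbf 1$ lies in $P$.*

**Several Constraints.** Suppose that several constraints $f_i(x)\ge\alpha_i$ each have spread at most $D$. The vector $y$ in line 1 is the same for all of them. We record it if it satisfies them all, and otherwise take a cut from a violated one. The guarantee of Theorem 3.2 is unchanged.

**Norm Costs.** If $c$ is a monotone norm with a subgradient oracle, use a subgradient of $c$ at $v$ for the third kind of halfspace. The same proof gives $c(x)\le(1+\epsilon)\gamma(D)\,\mathrm{OPT}+4tK\,c(\mathbf 1)$, although $\rho$ can be as large as $n$.

## 4 Hard Instances

*Proof of Theorem 3.3.* Let $\delta>0$ be a small constant, chosen at the end. Set

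$$k=\Big\lfloor\frac{\delta n}{2(t+2)}\Big\rfloor,\qquad r=\Big\lceil\frac{4(t+2)(A+1)}{\delta^2}\Big\rceil,\qquad h=\lceil\delta kr\rceil,$$

$$N=\Big\lfloor\frac{D(kr-h)}{D-1}\Big\rfloor,\qquad q=1-\frac1N,\qquad L=\lceil N\ln D\rceil+kr+1 .$$

For large $n$, we have $L\le(t+2)kr$ and $An\le\delta kr$.

**The instance.** Choose a uniformly random $k$-subset $R$ of $S$. Both functions will depend only on $x\wedge r\mathbf 1$, so assume $x\le r\mathbf 1$. Write $a=x(R)$, $b=x(S\setminus R)$ and $|x|=a+b$. Define

$$\phi(a)=\begin{cases}Nq^a&(a\le h),\\ q^h(N+h-a)_+&(a\ge h),\end{cases}\qquad H(x)=D\,\phi(a)\,q^b,$$

$$\alpha=(D-1)N,\qquad f(x)=\min\{DN-H(x),\alpha\},$$

$$c(x)=\min\big\{L,\ b+\min\{a,\ h+(a-h)/\rho\}\big\}.$$

The sequences $\phi(a)$ and $q^b$ are nonnegative, nonincreasing and convex. So the decrements of $H$ are nonincreasing, and $f$ is monotone and DR-submodular by Lemma 2.1.

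Every decrement of $H$ is at most $D$. If $H(x)>N$, raising $a$ or $b$ by one lowers $H$ by at least $H(x)/N>1$. Thus the spread is at most $D$, with $\beta_0=1$.

The cost is monotone and DR-submodular with $c(\mathbf 0)=0$, hence subadditive. Also $c(\chi_s)=1$ for all $s$.

Since $kr-h\ge N(1-1/D)$, the vector $r\chi_R$ is feasible. So $\mathrm{OPT}\le h+kr/\rho$ and $\mathrm{OPT}\le kr<L$. As $c(x)\ge\min\{L,|x|/\rho\}$, the curvature is at most $\rho$.

**Hiding $R$.** For each $x$, fix a vector $x'\le x$ with $|x'|=\min\{|x|,L\}$, independently of $R$. Call $x$ *typical* if $x'(R)\le h$. For typical $x$,

$$f(x)=\min\{DN(1-q^{|x|}),\alpha\},\qquad c(x)=\min\{|x|,L\}. \tag{2}$$

This is immediate if $|x|\le L$. Otherwise both functions already take their maximum values at $x'$.

The variable $x'(R)/r$ is a sum of $k$ numbers in $[0,1]$ sampled without replacement. Its mean is at most $kL/(nr)\le\delta k/2$. By Hoeffding's inequality [9], such a sum exceeds its mean by $\delta k/2$ with probability at most $e^{-\delta^2k/2}$. So a fixed $x$ is typical except with this probability.

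Fix the random choices of an algorithm that makes $T$ queries, and run it with the answers (2). Its queries and its output do not depend on $R$. With probability at least $1-(T+1)e^{-\delta^2k/2}$ they are all typical, and then the run on the true instance is identical.

**The gap.** Suppose the output $x$ is typical and $f(x)\ge(1-\delta)\alpha$. Then $Dq^{|x|}\le1+\delta(D-1)$. Using $-\ln q\le1/(N-1)$, we get

$$\frac{c(x)}{kr}\ \ge\ (1-\delta)\frac{D}{D-1}\ln\frac{D}{1+\delta(D-1)}-o(1)\qquad(n\to\infty).$$

The required guarantee would give

$$\frac{c(x)}{kr}\ \le\ (1-\epsilon)\,t\,(1+\rho\delta)+\delta+o(1).$$

As $\delta\to0$, these bounds tend to $t$ and $(1-\epsilon)t$. Fix $\delta$ so small that they are incompatible. The success probability is then at most $(T+1)e^{-\delta^2k/2}$, so $T=2^{\Omega(n)}$. ∎

**The Original Parameter.** In this instance, raise every value of $G$ in $(0,\frac12)$ to $\frac12$. The feasible set is unchanged, and the positive increments now lie in $[\frac12,D]$. Thus $d/\beta\le2D$. DR-submodularity requires

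$$G(x)+G(x+\chi_s+\chi_u)\ge G(x+\chi_s)+G(x+\chi_u)\qquad(s,u\in S).$$

This is clear if neither value on the right was raised, or if $s$ or $u$ is at capacity in $x$. Otherwise, say $G(x+\chi_s)$ was raised to $\frac12$. Then $G(x)>1$, and

$$G(x+\chi_u)\le\max\{G(x)-1,\tfrac12\}\le G(x)-\tfrac12,$$

as needed. Typical answers still depend only on $|x|$, so the proof above applies.

Hence, for $\Delta>2$, the optimal asymptotic ratio on instances with $d/\beta\le\Delta$ lies in $[\rho\gamma(\Delta/2),\rho\gamma(\Delta)]$. This interval has length at most $\rho\ln2$, because $\kappa\gamma'(\kappa)\le1$ for $\kappa\ge1$ (Appendix A).

## 5 Proof of Theorem 3.1

Scale $f$ so that $\beta_0=1$. Since a cut is returned, $y\notin P$. So $U=S\setminus F$ is nonempty, by Lemma 2.1(2). By the same lemma, every $u\in U$ is still unsaturated at $y(t)=y+y_F$. Both possible cuts are therefore nonnegative and nonzero.

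Fix $x\in P$. If the cut comes from line 3, then

$$w\cdot x\ge f(x\mid y_F)=G(y_F)>w\cdot v,$$

and we are done. Otherwise put $p=v(U)$. The elements of $F$ are saturated at $y_F$, so

$$G(y_F)\le\mu(y_F)\cdot v\le Dp. \tag{3}$$

We compare the walk $y(\tau)$ with a walk that adds $x$ in $K$ equal steps. Let $z=\lceil x/K\rceil$, so that $x\le Kz\le x+K\mathbf 1$. Define

$$g_j(\tau)=G(y(\tau)+jz)\quad(j\ge0),\qquad \sigma_j=g_{j-1}-2g_j+g_{j+1}\quad(j\ge1).$$

We have $\sigma_j\ge0$ by Lemma 2.1(1). Also $g_j=0$ for $j\ge K$, so $\sigma_j=0$ for $j>K$. Consequently,

$$g_i-g_{i+1}=\sum_{j>i}\sigma_j,\qquad g_i=\sum_{j>i}(j-i)\sigma_j. \tag{4}$$

A dot denotes differentiation in $\tau$. For $a\in[0,1]$ and $\tau\in[0,t]$, put

$$W(a,\tau)=\omega(\tau)-a\dot\omega(\tau).$$

The first claim collects the properties for which $\omega$ was chosen. It is proved in Appendix A.

**Claim 5.1.** *We have $0\le\dot\omega\le\omega$, $\ \frac1{2D^3}\le W\le\frac12$ and $\frac12\le D\omega(0)\le1$. Both partial derivatives of $\ln W$ are at most $3D^5$ in absolute value. Moreover, if $T$ is continuous, piecewise linear and nonincreasing with $T(0)=t$ and $T(1)=0$, then*

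$$\int_0^1W(a,T(a))\,T'(a)^2\,da\ \ge\ D\omega(0). \tag{5}$$

Since $\mu(y(\tau))\cdot z\ge g_0-g_1$, (4) gives

$$\omega\,\mu(y(\tau))\cdot Kz\ \ge\ \dot\omega\,g_0+K\sum_{j=1}^KW(j/K,\tau)\,\sigma_j. \tag{6}$$

The greedy analysis uses only $\sigma_j\ge0$. We show that saturation forces these second differences to be large. For $u\in U$, let

$$T_u(j)=\sup\{\tau\in[0,t]:\mu_u(y(\tau)+jz)>0\},$$

with $\sup\emptyset=0$. This sequence is nonincreasing. It has $T_u(0)=t$ and $T_u(j)=0$ for $j\ge K$.

**Claim 5.2.** *For $0\le i<l$ and $\tau\in[0,t]$,*

$$\sum_{j=i+1}^{l}(j-i)\sigma_j(\tau)\ \ge\sum_{u\in U:\ T_u(l)<\tau}v(u)\Big(T_u(i)-\tau-\frac1K\Big)_+ .$$

*Proof.* The walk $y(\cdot)$ adds a copy of $u$ at every multiple of $1/v(u)$. For each $u$ in the sum, collect the copies added at times in $(\tau,T_u(i))$. Let $q$ be the vector of all collected copies. An open interval of length $s$ contains at least $v(u)s-1$ such times, and $v(u)\ge K$. So $q(S)$ is at least the right-hand side.

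Add the collected copies to $y(\tau)+iz$ in order of time. Just after we add a copy of $u$ with time $\tau'$, the current vector is at most $y(\tau')+iz$. Since $\tau'<T_u(i)$, the element $u$ is still unsaturated. By Definition 2.2, that copy gained at least $1$. Therefore

$$G(y(\tau)+iz+q)\le g_i-q(S).$$

On the other hand, every element in the support of $q$ is saturated at $y(\tau)+lz$. Hence the convex sequence $j\mapsto G(y(\tau)+jz+q)$ agrees with $g_j$ for $j\ge l$. Extrapolating backwards from $l$ and $l+1$ gives

$$G(y(\tau)+iz+q)\ge g_l+(l-i)(g_l-g_{l+1}).$$

Thus $q(S)\le g_i-g_l-(l-i)(g_l-g_{l+1})$. By (4), this equals the left-hand side of the claim. ∎

We apply Claim 5.2 to all windows of length $m$. The resulting sum is a discrete form of the integral in (5), and it is estimated in Appendix B. Let $a_i=\min\{1,(i+m)/K\}$.

**Claim 5.3.** *Let $T$ be a nonincreasing sequence with $T(0)=t$ and $T(j)=0$ for $j\ge K$. Then*

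$$E(T):=\frac{2M}{m+1}\sum_{i=0}^{K-1}\int_{T(i+m)}^{T(i)}W(a_i,\tau)\Big(T(i)-\tau-\frac1K\Big)_+d\tau\ \ge\ (1-7\eta)D\omega(0).$$

Now define

$$\bar w=\int_0^t\omega(\tau)\mu(y(\tau))\,d\tau,\qquad B=D\omega(0)\,p+\int_0^t\dot\omega\,g_0\,d\tau .$$

The vector $\mu(y(\tau))$ is nonincreasing in $\tau$, so $\bar w\le w$. Next, $\omega$ grows by a factor of at most $e^\eta$ over one grid interval. Comparing each term of $w$ with $j\ge1$ to the integral over the preceding interval, we obtain

$$\bar w\ \le\ w\ \le\ e^\eta\big(\bar w+\eta\,\omega(0)\,\mu(y_F)\big). \tag{7}$$

**Claim 5.4.** *$w\cdot v\le e^{3\eta}B$.*

*Proof.* Build the walk from $y_F$ one copy at a time, counting the first copy of each element as added at time $0$. Suppose a copy of $s$ is added at time $\tau'$ and gains $\Gamma$. Then $\mu_s(y(\tau))\le\Gamma$ for $\tau\ge\tau'$.

The part of $v(s)\bar w(s)$ coming from $[\tau',\tau'+1/v(s)]\cap[0,t]$ is therefore at most $e^{1/K}\omega(\tau')\Gamma$. These intervals cover $[0,t]$. All copies together gain at most $G(y_F)$, and those added after time $\tau$ gain at most $g_0(\tau)$. Writing $\omega(\tau')=\omega(0)+\int_0^{\tau'}\dot\omega$ and using (3), we get

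$$\bar w\cdot v\le e^{1/K}\Big(\omega(0)G(y_F)+\int_0^t\dot\omega\,g_0\,d\tau\Big)\le e^\eta B .$$

By (3) and (7), $w\cdot v\le e^\eta(e^\eta+\eta)B\le e^{3\eta}B$. ∎

*Proof of Theorem 3.1.* Take $l=i+m$ in Claim 5.2, multiply by $W(a_i,\tau)$, and sum over $0\le i<K$. Since $W$ is positive and nonincreasing in $a$, each $\sigma_j$ with $j\le K$ receives a total coefficient of at most $\frac{m(m+1)}2W(j/K,\tau)$. Integrating over $\tau$ and using $K=mM$ gives

$$K\int_0^t\sum_{j=1}^KW(j/K,\tau)\,\sigma_j\,d\tau\ \ge\ \sum_{u\in U}v(u)E(T_u)\ \ge\ (1-7\eta)D\omega(0)\,p .$$

Together with (6), this shows $\bar w\cdot Kz\ge(1-7\eta)B$. By (7) and Claim 5.4,

$$w\cdot(x+K\mathbf 1)\ \ge\ (1-7\eta)e^{-3\eta}\,w\cdot v\ \ge\ (1-\epsilon/2)\,w\cdot v\ \ge\ \frac{w\cdot v}{1+\epsilon}.\qquad∎$$

## 6 Conclusions

For DR-submodular cover with spread at most $D$ and curvature at most $\rho$, the optimal asymptotic ratio in the value oracle model is $\rho D\ln D/(D-1)$. We do not know whether this ratio can be attained without an additive term. Claim 5.2 repeats the same step $z$ many times, which is not possible for set functions. The exact ratio in terms of $d/\beta$ also remains open, within the interval given in Section 4. Finally, our algorithm relies on the ellipsoid method, and it would be useful to obtain the same ratio in the nearly linear time of [14].

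## A Proof of Claim 5.1

**Bounds.** Differentiating $\gamma(\kappa)=\int_0^1\frac{\kappa\,ds}{1+(\kappa-1)s}$ gives, for $\kappa\ge1$,

$$\frac1{2\kappa^2}\le\gamma'\le\frac12,\qquad-\frac13\le\gamma''\le0,\qquad0\le\gamma'''\le\frac12 .$$

Differentiating the closed form gives

$$2\gamma'+(\kappa-1)\gamma''=\frac1\kappa,\qquad(\kappa\gamma')'=\frac{(\kappa+1)\ln\kappa-2(\kappa-1)}{(\kappa-1)^3}\ge0. \tag{8}$$

Now let $\kappa=D^{1-\tau/t}$, so that $\dot\kappa=-(1-1/D)\kappa$ and $\omega=\gamma'(\kappa)$. Then

$$\dot\omega=-(1-1/D)\kappa\gamma''\ge0,\qquad \lambda:=\omega-\dot\omega=\frac{\gamma'}D+\Big(1-\frac1D\Big)(\kappa\gamma')'\ge\frac1{2D^3}.$$

Hence $\frac1{2D^3}\le W\le\frac12$. Also $|\ddot\omega|\le D/3+D^2/2$. So both partial derivatives of $W$ are at most $\frac43D^2$ in absolute value, and those of $\ln W$ are at most $3D^5$.

**Identities.** Put

$$\theta=\frac{D/\kappa-1}{D-1},\qquad\pi=\kappa^2(\lambda+\theta\dot\omega)>0 .$$

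Then $\theta(0)=0$, $\theta(t)=1$ and $\dot\theta=1/\kappa$. Since $1-\theta=\frac{D(\kappa-1)}{(D-1)\kappa}$, (8) gives

$$\pi=\kappa^2\big(\gamma'+(\kappa-1)\gamma''\big)=\kappa-\kappa^2\gamma' .$$

In particular, $\kappa\gamma'\le1$. By (8), $\kappa\gamma'\ge\gamma'(1)=\frac12$. Taking $\kappa=D$ gives the bounds on $D\omega(0)$.

Using (8) once more, $\dot\pi=-\kappa\dot\omega$. It follows that

$$\frac{d}{d\tau}(\theta\pi)=\frac\pi\kappa-\theta\kappa\dot\omega=\kappa\lambda, \tag{9}$$

$$\int_0^t\frac\pi\kappa\,d\tau=t-\frac D{D-1}\big(\gamma(D)-1\big)=\frac{D-t}{D-1}=D\omega(0). \tag{10}$$

**The inequality (5).** Put $\xi=1-a$ and $\tau=\varphi(\xi):=T(1-\xi)$. Then $W=\lambda+\xi\dot\omega$. Let $\xi_0$ be the last zero of $\varphi$. For $\xi>\xi_0$, define

$$\nu=\varphi'/\kappa\ge0,\qquad\psi=\ln(\xi/\theta).$$

We have the two inequalities

$$\xi\nu^2\ge\theta(2\nu-e^{-\psi}),\qquad\nu^2\ge2\nu-e^{-\psi}-\psi\nu .$$

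The first is the AM–GM inequality. The second is trivial for $\nu=0$. For $\nu>0$, it is the sum of $\nu^2\ge\nu(1+\ln\nu)$ and $e^{-\psi}\ge\nu(1-\psi-\ln\nu)$.

Multiply the first inequality by $\kappa^2\dot\omega$, multiply the second by $\kappa^2\lambda$, and add. By (9),

$$W\varphi'^2\ \ge\ \pi(2\nu-e^{-\psi})-\kappa^2\lambda\psi\nu\ =\ \frac\pi\kappa\,\varphi'-\frac d{d\xi}(\theta\pi\psi).$$

The function $\theta\pi\psi$ vanishes at $\xi=1$. It also tends to $0$ as $\xi\downarrow\xi_0$. This is because $\theta\to0$, and because $\theta=O(\xi)$ when $\xi_0=0$. Integrating over $(\xi_0,1]$ and applying (10) proves (5). ∎

## B Proof of Claim 5.3

Let $\delta_i=T(i)-T(i+m)$, and let $W_i$ be the minimum of $W(a_i,\cdot)$ on $[T(i+m),T(i)]$. Then

$$E(T)\ \ge\ \frac M{m+1}\sum_{i=0}^{K-1}W_i\Big(\delta_i-\frac1K\Big)_+^2. \tag{11}$$

Suppose first that $\delta_i>\zeta$ for some $i$. Since $1/K\le\zeta/2$, this term alone gives

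$$E(T)\ge\frac{M\zeta^2}{8D^3(m+1)}\ge1\ge D\omega(0).$$

So assume $\delta_i\le\zeta$ for all $i$. Fix a residue $b\in\{0,\dots,m-1\}$, and note that $T(b)\ge T(m)\ge t-\zeta$. Let $\tilde T$ be the piecewise linear function with

$$\tilde T(j/M)=\frac t{T(b)}\,T(b+jm)\qquad(j=0,\dots,M).$$

It satisfies $\tilde T(0)=t$ and $\tilde T(1)=0$. Take $a\in[j/M,(j+1)/M]$ and put $i=b+jm$. Then:

- $|a-a_i|\le2/M\le\zeta$;
- $\tilde T(a)$ is within $2\zeta$ of every point of $[T(i+m),T(i)]$;
- the slope of $\tilde T$ on this piece is at most $M\delta_i/(1-\zeta)\le e^\eta M\delta_i$ in absolute value.

By the bound on the derivatives of $\ln W$, the first two facts give $W(a,\tilde T(a))\le e^{3\eta}W_i$. Applying (5) to $\tilde T$ and summing over the $m$ residues gives

$$M\sum_{i=0}^{K-1}W_i\delta_i^2\ \ge\ m\,e^{-5\eta}D\omega(0).$$

Finally, we have $(\delta_i-1/K)_+^2\ge\delta_i^2-2\delta_i/K$, $\ W_i\le\frac12$ and $\sum_i\delta_i\le mt$. So (11) yields

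$$E(T)\ \ge\ \frac m{m+1}e^{-5\eta}D\omega(0)-\frac t{m+1}\ \ge\ (1-7\eta)D\omega(0),$$

where the last step uses $m\ge2t/\eta$ and $D\omega(0)\ge\frac12$. ∎
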